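# COMMON-LAW CAPACITY BY SPECTRAL SHRINKAGE: WHY DOES ONE MIXTURE SERVE EVERY TASK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why should bounds on task mixtures suffice for one continuous code to meet every task's requirement? We give a short proof of the common-law capacity theorem for Constrained Polynomial Probabilistic Zonotopes (CPPZs), with its sharp constants, for every finite task family and every radius in the geometric interior. For each input, the encoder chooses one task mixture by nearly maximizing a logarithmic potential, and shrinks the input along that mixture's spectrum. The rescaled tasks almost commute, so a scalar concavity inequality bounds all their errors at once. A generic linear map transmits the removed part. The argument needs no microlocal partition, Szegő theorem, coordinate allocation or coercivity estimate. It also proves the companion theorem for finitely many linear tasks, without its ellipticity assumption.

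## 1 INTRODUCTION

A code that meets several risk requirements meets every weighted average of them. Anonymous (2027), called *the source paper* below, proves an asymptotic converse for a nonlinear family of convex surfaces. Its main result, Theorem 4.1, says that the mixture bounds describe the entire leading-order risk region. This remains true when the decoder must return one polynomial surface with its own area law.

The original proof makes the tasks nearly diagonal together. It cuts the spectrum into thin shells and the cosphere into cells, purifies the resulting subspaces twice, and counts their dimensions with a weighted Szegő theorem. Coordinates are then divided among these subspaces and a guard space.

We show that the decomposition is unnecessary. For each input it is enough to diagonalize a single mixture of the tasks. Shrinking along any mixture controls that mixture's error. If the mixture maximizes a suitable potential, the first-order condition controls each task's error as well. This reasoning is exact for commuting tasks, and it tolerates small commutators.

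A second change shortens the nonlinear step. We spend a small fixed fraction of the budget on exact low harmonics. The remaining error then lies at frequencies so high that an ordinary Taylor estimate is enough. One parameter controls the whole construction, and it tends to zero after the budget tends to infinity.

## 2 RELATED WORK

The theorem and its outer framework belong to the source paper, whose proof is the only earlier one we know. From it we take the split into coarse geometry and residual, the Sobolev multiplier bound for the derivative, and the correction that makes a polynomial density positive. We also follow it in sending an input-dependent tag alongside fixed random measurements. Its lower bound, which we adapt, uses the antipodal method of DeVore et al. (1989). Everything needed from these arguments is proved below. Our contribution is the code and its analysis.

The choice of mixture comes from portfolio theory. At a log-optimal portfolio, each asset's expected return relative to the portfolio is at most one (Algoet & Cover, 1988; Bell & Cover, 1988). Lemma 4.2 is a truncated operator version of this condition, with a continuous choice of portfolio. The retained weights $(1-\lambda^{-1/2})_+$ have the form of Pinsker's filter (Pinsker, 1980).

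Two further devices are standard. Almost commuting operators are routinely studied in a quotient C\*-algebra where they commute (Friis & Rørdam, 1996; Lin, 2024). We transfer only an inequality in this way, and never need nearby commuting operators. Lemma 4.3 uses the covering argument behind generic embedding theorems (Sauer et al., 1991).

## 3 MODEL, RISK AND CLASSICAL TOOLS

### 3.1 GEOMETRY, TASKS AND CODES

**Sources.** Let $k\ge2$. Equip $S^k$ with its metric $g$, normalized area $\sigma$ and Laplacian $\Delta\ge0$, and put $D=(I+\Delta)^{1/2}$. Let $H\subset L^2(\sigma)$ be the real closed span of the harmonics of degree at least two, and let $\mathbb B=\{z\in H:\|z\|\le\delta\}$. Fix $\beta>k$, an integer $s>\beta$, and $r>s+2+k/2$. For a support function $h$, write

$$A_h=\nabla^2h+hg,\qquad J_h=\det{}_gA_h,\qquad Z_h=\int J_h\,d\sigma,\qquad p_h=J_h/Z_h .$$

The source $z$ has support $h_z=h_0+D^{-r}z$, where $h_0$ is smooth. The minimum $h_-$ of $h_0$ and the least eigenvalue $\kappa_-$ of $A_{h_0}$ are positive.

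Let $S_r$ and $C_r$ be the suprema of $|D^{-r}z(u)|$ and $\|A_{D^{-r}z}(u)\|_{\rm op}$ over unit $z\in H$ and $u\in S^k$. Set $\delta_{\rm geom}=\min\{h_-/S_r,\kappa_-/C_r\}$. For $\delta<\delta_{\rm geom}$, these definitions give

$$h_z\ge h_--\delta S_r>0,\qquad A_{h_z}\succeq(\kappa_--\delta C_r)g\succ0\qquad(z\in\mathbb B).\tag{1}$$

**Tasks.** Fix $\tau_s>0$. Let $k_\beta$ be the kernel of $K_\beta=(I+\tau_s\Delta)^{-\beta/2}$, and fix $M_\beta>\sup k_\beta$. Observations are Bernoulli with parameter $k_\beta/M_\beta$. Each task $\tau$ in a finite nonempty set $\Theta$ has a smooth positive context density $\omega_\tau$. The forecast and its weighted versions are

$$\mathsf F(h)=M_\beta^{-1}K_\beta p_h,\qquad F_\tau(z)=\sqrt{\omega_\tau}\,\mathsf F(h_z).$$

Put $\mu=r+\beta-2$ and $p=k/(2\mu)$. For $\pi$ in the probability simplex $\Delta_\Theta$, a subscript $\pi$ denotes averaging over tasks, as in $B_\pi=\sum_\tau\pi_\tau B_\tau$.

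**Outputs.** The pure CPPZs used here consist of a carrier defined by polynomial equations in a cube, a polynomial readout, and a positive continuous probability density on the cube. The law on the carrier is this density times Hausdorff measure, normalized. The object is *legal* if the carrier is regular and meets the cube's boundary in a null set, moments are finite, and the structural and evidence normalizers are positive and finite.

Such an object has *support $h$ and the prescribed law* when:

- $h$ is a polynomial with $h>0$ and $A_h\succ0$ on $S^k$;
- the carrier is $S^k$, and the readout is the inverse Gauss map $u\mapsto h(u)u+\nabla h(u)$;
- the law on the carrier is $p_h\sigma$.

Its forecast is then $\mathsf F(h)$.

**Risk regions.** A vector $\rho\in[0,\infty)^\Theta$ lies in $\mathcal R_m^{\rm nl}$ if some continuous $E:\mathbb B\to\mathbb R^m$ satisfies

$$\inf_{\mathcal D_\tau}\ \sup_{z\in\mathbb B}\ \tfrac12\|F_\tau(z)-\mathcal D_\tau(Ez)\|^2\le\rho_\tau\qquad(\tau\in\Theta),$$

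where the decoders $\mathcal D_\tau$ are arbitrary. For $\mathcal R_m^{\rm nl,CPPZ}$, one decoder must assign a legal prescribed-law CPPZ to each message, and its forecasts $\sqrt{\omega_\tau}\,\mathsf F(h)$ must meet all the bounds. Thus $\mathcal R_m^{\rm nl,CPPZ}\subset\mathcal R_m^{\rm nl}$.

### 3.2 RESULTS TAKEN FROM THE LITERATURE

Write $\lambda_j(G)$ for the $j$th largest positive eigenvalue of a compact selfadjoint operator $G$, or zero if there is none. Besides textbook functional analysis and Sobolev theory, we use four results.

**(T1) Borsuk–Ulam** (Matoušek, 2003). A continuous map $S^m\to\mathbb R^m$ takes equal values at some pair of antipodes.

**(T2) Symbol calculus** (Seeley, 1967; Shubin, 2001). On a closed manifold, $(I+c\Delta)^{t/2}$ is a classical pseudodifferential operator with principal symbol $c^{t/2}|\xi|^t$, for $c>0$ and real $t$. Principal symbols respect products and adjoints. The commutator of scalar operators of orders $i$ and $j$ has order $i+j-1$. Operators of order zero are bounded on $L^2$, and those of negative order are compact.

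**(T3) The Birman–Solomyak Weyl law** (see Ponge, 2023; Eq. (1.6) of the arXiv version). Let $G$ be a selfadjoint scalar classical operator of order $-2\mu<0$ on a closed $k$-manifold $M$, with principal symbol $a$. With $\Lambda$ the Liouville measure and $p=k/(2\mu)$,

$$j^{1/p}\lambda_j(G)\longrightarrow\mathcal W(a):=\Big[\frac1{k(2\pi)^k}\int_{S^*M}a_+^p\,d\Lambda\Big]^{1/p}.$$

**(T4) Support functions** (Schneider, 2013, Section 2.5). If $h$ is smooth and $A_h\succ0$, its inverse Gauss map is a diffeomorphism onto a convex surface, with differential $A_h$. It therefore carries $p_h\sigma$ to normalized surface area.

## 4 ONE MIXTURE PER INPUT ATTAINS THE CAPACITY

We give the theorem first, followed by the two lemmas behind the code and the estimates that let us apply them. Appendices A–C contain the proofs.

### 4.1 THE CAPACITY THEOREM

For $b\in\mathbb B$ and $|\xi|_g=1$, define

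$$t_b(u,\xi)=\frac{\tau_s^{-\beta/2}}{M_\beta Z_{h_b}}\operatorname{cof}(A_{h_b}(u))(\xi^\sharp,\xi^\sharp),\qquad a_{b,\tau}=\omega_\tau t_b^2,\qquad \mathsf h_b(\pi)=\mathcal W(a_{b,\pi}).$$

By (1) and Sobolev embedding, $\mathsf h_b(\pi)$ is bounded and continuous. With $v(b)=1-\|b\|^2/\delta^2$, put

$$C_\delta=\{q\in[0,\infty)^\Theta:\ \pi\cdot q\ge v(b)\,\mathsf h_b(\pi)\ \text{ for all }b\in\mathbb B,\ \pi\in\Delta_\Theta\}.$$

**Theorem 4.1** (Common-law capacity; Anonymous, 2027)**.** *In the setting of Section 3.1, fix $0<\delta<\delta_{\rm geom}$. Then*

$$(2/\delta^2)m^{1/p}\mathcal R_m^{\rm nl}\longrightarrow C_\delta,\qquad(2/\delta^2)m^{1/p}\mathcal R_m^{\rm nl,CPPZ}\longrightarrow C_\delta,$$

*in the following sense.*

*(i) If $\rho_m\in\mathcal R_m^{\rm nl}$ and $(2/\delta^2)m^{1/p}\rho_m\to q\in\mathbb R^\Theta$, even along a subsequence, then $q\in C_\delta$.*

*(ii) For each $q\in C_\delta$ there are continuous encoders $E_m:\mathbb B\to\mathbb R^m$, and task-independent decoders returning one legal prescribed-law pure CPPZ from the message alone, whose risks satisfy $\limsup_m(2/\delta^2)m^{1/p}\rho_{m,\tau}\le q_\tau$ for every $\tau$. The decoder first recovers a source in $\mathbb B$. Filtering its complete support to a polynomial changes the forecast by $o(m^{-\mu/k})$.*

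The regions are upward closed, so (ii) makes every $q\in C_\delta$ a limit of normalized feasible profiles.

### 4.2 CHOOSING AND TRANSMITTING THE MIXTURE

**Shrinkage controls an average.** Let $B_\tau\succeq0$ represent the task errors, scaled so that each target is one, and let $\|x\|\le1$. Define

$$\phi(\lambda)=\max\{1,\lambda\}^{-1/2},\qquad\psi(\lambda)=\int_0^\lambda\phi^2=\begin{cases}\lambda,&0\le\lambda\le1,\\1+\log\lambda,&\lambda\ge1.\end{cases}$$

For any mixture $\pi$, the residual $e=\phi(B_\pi)x$ satisfies $\langle B_\pi e,e\rangle\le1$. The removed part $x-e$ lies in the span of the eigenvectors of $B_\pi$ with eigenvalue above one.

**The best mixture controls every task.** If the $B_\tau$ commute, then $\pi\mapsto\langle\psi(B_\pi)x,x\rangle$ is concave, and its partial derivatives are exactly the errors $\langle B_\tau e,e\rangle$. At a maximum over the simplex, no partial derivative exceeds their $\pi$-average. The first lemma extends this observation to small commutators and makes the choice continuous.

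**Lemma 4.2** (Mixture selection)**.** *Given $K\ge1$ and $0<\varepsilon\le1$, there are $\zeta>0$ and a norm-continuous rule $(B,x)\mapsto\pi(B,x)\in\Delta_\Theta$ with the following property. If*

$$0\preceq B_\tau\preceq KI,\qquad\|[B_\tau,B_{\tau'}]\|\le\zeta\quad(\tau,\tau'\in\Theta),\qquad\|x\|\le1,$$

*then $e=\phi(B_{\pi(B,x)})x$ satisfies $\langle B_\tau e,e\rangle\le1+\varepsilon$ for every $\tau$.*

**One linear map replaces a moving eigenbasis.** The removed part lies in a space that varies with the input, and eigenvectors need not vary continuously. A dimension count avoids choosing them.

**Lemma 4.3** (Generic measurement)**.** *Let $B_\theta\succeq0$ be compact operators on $H$, Lipschitz in a parameter $\theta$ ranging over a compact subset of $\mathbb R^d$. Suppose that $\lambda_{n+1}(B_\theta)<1$ for all $\theta$. Then some bounded linear $L:H\to\mathbb R^{n+d}$ is injective on every space $V_\theta=\operatorname{ran}1_{(1,\infty)}(B_\theta)$.*

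### 4.3 WHY THE CODE APPLIES TO THE NONLINEAR MODEL

**High frequencies are almost linear and almost commutative.** Put $T_{b,\tau}=F_\tau'(b)$ and $G_{b,\tau}=T_{b,\tau}^*T_{b,\tau}$. We use a sharp low-pass filter and a continuous high-pass filter:

$$\Pi_N=1_{[0,N]}(D),\qquad X_N=\chi(D/N),\qquad\chi(t)=\min\{1,(t-1)_+\}.$$

Both preserve $H$, and $\operatorname{rank}\Pi_N\le c_0N^k$ for a constant $c_0$. Fix $0<\gamma<r-s-2-k/2$. Constants $C$ depend only on the fixed model, $\delta$ and $\gamma$.

**Lemma 4.4** (Native estimates)**.** *The operators $G_{b,\tau}$ are compact and Lipschitz in $b\in\mathbb B$. Moreover:*

*(a) If $z,z'\in\mathbb B$ and $\Pi_Nz=\Pi_Nz'=b$, then*
$$\|F_\tau(z)-F_\tau(z')-T_{b,\tau}(z-z')\|\le CN^{-\mu-\gamma}.$$

*(b) $j^{1/p}\lambda_j(G_{b,\pi})\to\mathsf h_b(\pi)$ uniformly on $\mathbb B\times\Delta_\Theta$.*

*(c) The operators $Y_{b,\tau}=N^{2\mu}X_NG_{b,\tau}X_N$ have norm at most $C$, and $\sup_{b\in\mathbb B}\|[Y_{b,\tau},Y_{b,\tau'}]\|\to0$ as $N\to\infty$.*

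**The message has three blocks.** Take $N$ to be a small multiple of $m^{1/k}$ and put $b=\Pi_Nz$. Let $B_{b,\tau}$ be $Y_{b,\tau}$ scaled by the requested risk, as in (7) below. With $\pi$ from Lemma 4.2 and $L$ from Lemma 4.3, the encoder and the recovered source are

$$y=(I-\phi(B_{b,\pi}))X_Nz,\qquad E(z)=(\Pi_{2N}z,\ \pi,\ Ly),\qquad\widehat z=(I-X_N^2)\Pi_{2N}z+X_Ny.\tag{2}$$

The inequalities defining $C_\delta$ supply the eigenvalue hypothesis of Lemma 4.3.

**A recovered source gives one probability object.** The last step does not depend on how the source was coded.

**Lemma 4.5** (Polynomial output)**.** *For all sufficiently large $\ell$ and every $z\in\mathbb B$, the polynomial $\Pi_\ell h_z$ is the support of a legal prescribed-law pure CPPZ with polynomial density, and $\|\mathsf F(\Pi_\ell h_z)-\mathsf F(h_z)\|\le C\ell^{-\gamma}$.*

The same argument gives Theorem 4.2 of the source paper for finite task families. Its ellipticity, injectivity and relative form bounds can be dropped.

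**Corollary 4.6** (Linear tasks)**.** *Let $M$ be a closed connected $k$-manifold with a smooth positive density, and let $H\subset L^2(M)$ be the orthogonal complement of finitely many smooth functions. For finitely many linear tasks $F_\tau=T_\tau$, suppose that $T_\tau^*T_\tau$ is the compression to $H$ of a nonnegative real scalar classical operator of order $-2\mu<0$, with principal symbol $a_\tau$. For each $\delta>0$, the risk regions with unrestricted decoders, normalized as in Theorem 4.1, converge to $\{q\ge0:\pi\cdot q\ge\mathcal W(a_\pi)\text{ for all }\pi\in\Delta_\Theta\}$.*

## 5 DISCUSSION AND LIMITATIONS

Joint attainability rests on two properties of the tasks: a Weyl law for each mixture, and small commutators at high frequency. The table shows what replaces each technical part of the original argument.

| Source paper | This proof |
|---|---|
| Thin-cluster Szegő limit and six-step purification (Lemmas B.2, B.3) | One commutator estimate, Lemma 4.4(c) |
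| Allocation among branches and a guard (Lemma B.1) | One scalar concavity inequality, Lemma 4.2 |
| Ramped prefixes and Gaussian singular-value bounds (Lemma B.4) | A dimension count, Lemma 4.3 |
| Elliptic regularity with $C^s$ coefficients and tail coercivity (Lemma A.8) | An absolute Taylor bound, Lemma 4.4(a) |

The proof gives no effective budget threshold or efficient decoder. Outside the statement of Theorem 4.1, the source paper also records Lipschitz constants and a sufficient bit depth for its particular code. We do not claim those bounds for (2), and we do not revisit its results on adaptive acquisition.

## A NATIVE ESTIMATES AND THE POLYNOMIAL OUTPUT

### A.1 PROOF OF LEMMA 4.4

**The derivative.** Differentiating the determinant and its normalizer gives

$$T_{b,\tau}e=\frac{\sqrt{\omega_\tau}}{M_\beta}K_\beta\Big(f-p_{h_b}\int f\,d\sigma\Big),\qquad f=\frac{\operatorname{cof}(A_{h_b})}{Z_{h_b}}:A_{D^{-r}e}.\tag{3}$$

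The map $e\mapsto A_{D^{-r}e}$ is bounded from the Sobolev space $H^{-\mu}$ to $H^{-\beta}$. Multiplication by a $C^s$ function is bounded on $L^2$ and $H^s$, with norm controlled by its $C^s$ norm. Since $s>\beta$, interpolation and duality give the same bound on $H^{-\beta}$. Integration is bounded on $H^{-\beta}$, and $K_\beta$ maps $H^{-\beta}$ boundedly to $L^2$.

Sobolev embedding gives $\|h_b-h_c\|_{C^{s+2}}\le C\|D^{-\gamma}(b-c)\|$, and (1) bounds $Z_{h_b}$ below. The coefficients $\operatorname{cof}(A_{h_b})/Z_{h_b}$ and $p_{h_b}$ are therefore bounded in $C^s$. Between $b$ and $c$ they change in $C^s$ by at most $C\|D^{-\gamma}(b-c)\|$. Hence, for $b,c\in\mathbb B$,

$$\|T_{b,\tau}D^\mu\|\le C,\qquad\|(T_{b,\tau}-T_{c,\tau})D^\mu\|+\|a_{b,\tau}-a_{c,\tau}\|_\infty\le C\|D^{-\gamma}(b-c)\|.\tag{4}$$

In particular, $G_{b,\tau}$ is compact and Lipschitz in $b$.

**Part (a).** Each point $c$ on the segment from $z'$ to $z$ lies in $\mathbb B$ and has $\Pi_Nc=b$. Thus $\|D^{-\gamma}(c-b)\|\le\delta N^{-\gamma}$. Also $\|D^{-\mu}(z-z')\|\le2\delta N^{-\mu}$. Integrate $(T_{c,\tau}-T_{b,\tau})(z-z')$ along the segment and apply (4).

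**Finitely many smooth backgrounds suffice.** Extend $T_{b,\tau}$ by zero on $H^\perp$, and write

$$G_{b,\tau}=D^{-\mu}Q_{b,\tau}D^{-\mu},\qquad Q_{b,\tau}=(T_{b,\tau}D^\mu)^*(T_{b,\tau}D^\mu).$$

Since $D^{-\gamma}$ is compact, $\mathbb B$ is totally bounded for the distance $\|D^{-\gamma}(b-c)\|$. Smooth points are dense in it. By (4), finitely many smooth $c\in\mathbb B$ therefore approximate all the tuples $(Q_{b,\tau},a_{b,\tau})_\tau$ to any given accuracy, in operator and supremum norm.

For smooth $c$, the rank-one term in (3) and the projection onto $H^\perp$ are smoothing. By (T2), $T_{c,\tau}$ is classical of order $-\mu$, with principal symbol $-\sqrt{\omega_\tau}\,t_c$ on the unit cosphere. So $G_{c,\tau}$ has order $-2\mu$ and symbol $a_{c,\tau}$, while $Q_{c,\tau}$ has order zero. Complexifying these real operators preserves eigenvalues and multiplicities.

**Part (b).** Given $\eta>0$, choose finitely many pairs $(c,\pi')$, with $c$ smooth, so that each $(b,\pi)$ has one satisfying $\|Q_{b,\pi}-Q_{c,\pi'}\|\le\eta$ and $\|a_{b,\pi}-a_{c,\pi'}\|_\infty\le\eta$. Then

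$$G_{c,\pi'}-\eta D^{-2\mu}\preceq G_{b,\pi}\preceq G_{c,\pi'}+\eta D^{-2\mu}.$$

Apply (T3) to the finitely many outer operators. By min–max, uniformly in $(b,\pi)$,

$$\mathcal W(a_{b,\pi}-2\eta)-o(1)\le j^{1/p}\lambda_j(G_{b,\pi})\le\mathcal W(a_{b,\pi}+2\eta)+o(1).$$

Let $\eta\to0$, using that $\mathcal W$ is uniformly continuous on sets bounded in supremum norm.

**Part (c).** We have $Y_{b,\tau}=WQ_{b,\tau}W$, where $W=w(D/N)$ and $w(t)=\chi(t)t^{-\mu}\in[0,1]$. This gives the norm bound. By the finite approximation, it remains to treat $Q=Q_{c,\tau}$ and $Q'=Q_{c,\tau'}$ for one smooth $c$. By (T2), $[D,Q]$ is bounded and $[Q,Q']$ is compact.

For $R=(I+D/N)^{-1}$, the commutator $[R,Q]=-N^{-1}R[D,Q]R$ tends to zero in norm. The function $w$ extends continuously to $[0,\infty]$, so it is a uniform limit of polynomials in $(1+t)^{-1}$. Hence $\|[W,Q]\|\to0$, and likewise for $Q'$. It follows that

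$$\|[WQW,WQ'W]\|=\|W^4[Q,Q']\|+o(1)\le\|(I-\Pi_N)[Q,Q']\|+o(1)\longrightarrow0.\qquad\square$$

### A.2 PROOF OF LEMMA 4.5

The supports $h_z$ are bounded in $H^r$, so $h=\Pi_\ell h_z$ satisfies $\|h-h_z\|_{C^2}\le C\ell^{-\gamma}$. For large $\ell$ it keeps half of each margin in (1). With these margins and bounded $C^2$ norms, $h\mapsto p_h$ is Lipschitz from $C^2$ to $L^\infty$. This proves the forecast bound.

Write $h=P|_{S^k}$ for a polynomial $P$. Take the carrier $\{|u|^2=1\}\subset[-1,1]^{k+1}$, and define the polynomials

$$\mathcal X(u)=P(u)u+(I-uu^\top)\nabla P(u),\qquad\widehat J(u)=\det\big[(I-uu^\top)\mathcal X'(u)(I-uu^\top)+uu^\top\big].$$

On the sphere, the readout $\mathcal X$ is the inverse Gauss map, and $\widehat J=J_h>0$ by (T4). The part of the cube where $\widehat J\le0$ is compact and misses the sphere. So $\widehat J+c(|u|^2-1)^2$ is positive on the whole cube for large $c$. Normalize it to obtain the ambient density. The law on the carrier is then exactly $p_h\sigma$, which $\mathcal X$ carries to normalized surface area.

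The carrier is regular and compact, and it meets the cube's boundary in finitely many points. Moments are finite, and the structural normalizer is positive and finite. Finally,

$$K_\beta=\Gamma(\beta/2)^{-1}\int_0^\infty t^{\beta/2-1}e^{-t}e^{-t\tau_s\Delta}\,dt$$

has a positive kernel. Thus $0<k_\beta/M_\beta<1$, and all evidence normalizers are positive and finite. □

## B MIXTURE SELECTION AND LINEAR MEASUREMENT

### B.1 PROOF OF LEMMA 4.2

Put $t=\varepsilon/K^2$ and $\eta=t\varepsilon/6$.

**1. Transfer a scalar inequality.** The derivative $\psi'=\phi^2$ is nonincreasing and 1-Lipschitz. Hence, for $\lambda,\lambda'\ge0$,

$$-\tfrac12(\lambda'-\lambda)^2\le\psi(\lambda')-\psi(\lambda)-\phi(\lambda)^2(\lambda'-\lambda)\le0.$$

We claim there is $\zeta>0$ such that $0\preceq U,V\preceq KI$ and $\|[U,V]\|\le\zeta$ imply

$$-\tfrac12(V-U)^2-\eta I\ \preceq\ \psi(V)-\psi(U)-\phi(U)(V-U)\phi(U)\ \preceq\ \eta I.\tag{5}$$

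Otherwise there are counterexamples $(U_i,V_i)$ with $\|[U_i,V_i]\|\to0$. Complexify, and pass to the C\*-algebra of bounded operator sequences modulo sequences tending to zero in norm. The classes of $(U_i)$ and $(V_i)$ commute. By the Gelfand representation, they satisfy (5) with $\eta=0$.

The quotient map respects continuous functional calculus. So if a selfadjoint sequence has a nonnegative class, its negative parts tend to zero in norm. Thus $(U_i,V_i)$ satisfies (5) for large $i$, a contradiction.

**2. Average the near-maximizers.** Let $\Phi(\pi')=\langle\psi(B_{\pi'})x,x\rangle$. Let $\nu$ be the probability measure on $\Delta_\Theta$ whose density, relative to the uniform measure, is proportional to $(\Phi-\max\Phi+\eta)_+$. Define

$$\pi=\pi(B,x)=\int\pi'\,d\nu(\pi').$$

The normalizing integral is positive, and $\Phi$ depends continuously on $(B,x)$ in supremum norm. The rule is therefore continuous.

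**3. Apply the first-order condition.** Any two mixtures have commutator of norm at most $\zeta$. Test (5) on $x$, with $U=B_\pi$ and $V=B_{\pi'}$. For $e=\phi(B_\pi)x$, this gives

$$-\tfrac12\|B_{\pi'}-B_\pi\|^2-\eta\ \le\ \Phi(\pi')-\Phi(\pi)-\langle(B_{\pi'}-B_\pi)e,e\rangle\ \le\ \eta.$$

Integrate the right inequality against $\nu$. The linear term vanishes, so $\Phi(\pi)\ge\max\Phi-2\eta$.

In the left inequality, move $\pi$ a fraction $t$ toward the vertex $\tau$, so that $B_{\pi'}-B_\pi=t(B_\tau-B_\pi)$. Since $\|B_\tau-B_\pi\|\le K$,

$$t\langle(B_\tau-B_\pi)e,e\rangle\le3\eta+\tfrac12t^2K^2=t\varepsilon.$$

Finally, $\langle B_\pi e,e\rangle\le1$ because $\lambda\phi(\lambda)^2\le1$. □

### B.2 PROOF OF LEMMA 4.3

Given $\theta_0$, choose $c\in(\lambda_{n+1}(B_{\theta_0}),1)$ outside the spectrum of $B_{\theta_0}$. By the Riesz contour formula, $P_\theta=1_{(c,\infty)}(B_\theta)$ is Lipschitz on a compact relative neighborhood $\Omega_0$ of $\theta_0$. Shrink $\Omega_0$ until $\|P_\theta-P_{\theta_0}\|\le1/2$ there. Then $P_\theta$ maps $\operatorname{ran}P_{\theta_0}$, which has dimension at most $n$, onto $\operatorname{ran}P_\theta\supset V_\theta$. Consider the set

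$$\{P_\theta e:\ \theta\in\Omega_0,\ e\in\operatorname{ran}P_{\theta_0},\ \|e\|=1\}.$$

Finitely many neighborhoods $\Omega_0$ cover the parameter set. Let $\Sigma$ be the union of the corresponding sets. It is compact, its elements have norm at least $1/2$, and it meets every line through zero in every $V_\theta$. Each piece is a Lipschitz image of a bounded subset of $\mathbb R^d$ times a sphere of dimension at most $n-1$. So $\Sigma$ is covered by $O(t^{-(d+n-1)})$ balls of radius $t$ centered in $\Sigma$.

By compactness, some finite-rank orthogonal projection $P$ has $\|Py\|\ge1/4$ on $\Sigma$. Draw $\xi_1,\dots,\xi_{n+d}$ independently and uniformly from the unit ball of $\operatorname{ran}P$, and set $Ly=(\langle\xi_i,y\rangle)_i$.

If $L$ vanishes somewhere in the ball of radius $t$ about $y\in\Sigma$, then $|\langle\xi_i,Py\rangle|\le t$ for all $i$. This has probability $O(t^{n+d})$, uniformly in $y$. By the union bound, $L$ has a zero on $\Sigma$ with probability $O(t)$. Letting $t\to0$ shows that almost every $L$ is injective on all the $V_\theta$. □

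## C PROOF OF THE CAPACITY THEOREM

### C.1 NECESSITY

Let $\rho_m$ and $q$ be as in (i), with encoders $E_m$. Fix $\pi$ and a finite harmonic sum $b\in H$ with $\|b\|<\delta$. Take $N=m^{1/k}/\log m$. Then $d=\operatorname{rank}\Pi_N=o(m)$ and $N^{-\mu-\gamma}=o(m^{-\mu/k})$. Also $\Pi_Nb=b$ for large $m$.

The span of the first $m+d+1$ eigenvectors of $G_{b,\pi}$ in $H$ meets $\ker\Pi_N$ in dimension at least $m+1$. By (T1), this intersection contains $e$ with $\|e\|^2=\delta^2v(b)$ and $E_m(b+e)=E_m(b-e)$. Both inputs lie in $\mathbb B$. Every decoder errs on one of them by at least half the distance between their forecasts. Lemma 4.4(a) therefore gives

$$\|T_{b,\tau}e\|\le\sqrt{2\rho_{m,\tau}}+o(m^{-\mu/k})\qquad(\tau\in\Theta).$$

Square and average with weights $\pi$, recalling that $2\mu/k=1/p$:

$$\delta^2v(b)\,\lambda_{m+d+1}(G_{b,\pi})\le\langle G_{b,\pi}e,e\rangle\le\delta^2\big(\pi\cdot q+o(1)\big)m^{-1/p}.$$

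Lemma 4.4(b) yields $v(b)\mathsf h_b(\pi)\le\pi\cdot q$. Such $b$ are dense in $\mathbb B$, so $q\in C_\delta$.

### C.2 SUFFICIENCY

Fix $q\in C_\delta$ and $0<\varepsilon\le1$, and put $q^+_\tau=q_\tau+\varepsilon$.

**1. Set the budget.** Since $v$ and $\mathsf h$ are bounded, some $\alpha\in(0,1)$ satisfies

$$(1-\alpha)^{-1/p}\,(v(b)+\alpha)\,(\mathsf h_b(\pi)+\alpha)<\pi\cdot q^+\qquad\text{for all }b,\pi.\tag{6}$$

Define $N$, $n$ and $d$ by

$$c_0(2N)^k=\alpha m/4,\qquad n=\lfloor(1-\alpha)m\rfloor,\qquad d=\operatorname{rank}\Pi_{2N}+|\Theta|.$$

Then $n+2d\le m$ for large $m$. Write $X=X_N$. For $b\in\Pi_N\mathbb B$, put

$$B_{b,\tau}=\frac{m^{1/p}(v(b)+\alpha)}{q_\tau^+}\,XG_{b,\tau}X.\tag{7}$$

**2. Check the two coding lemmas.** The ratio $m^{1/p}/N^{2\mu}$ does not depend on $m$. By Lemma 4.4(c), the operators (7) have a bound $K$ independent of $m$ and $b$, and their commutators tend to zero uniformly in $b$. So Lemma 4.2 applies to every tuple $B_b=(B_{b,\tau})_\tau$ once $m$ is large.

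Given $\pi$, let $\pi'$ be the mixture proportional to $(\pi_\tau/q_\tau^+)_\tau$. Then

$$B_{b,\pi}=\frac{m^{1/p}(v(b)+\alpha)}{\pi'\cdot q^+}\,XG_{b,\pi'}X.$$

Since $\|X\|\le1$, we have $\lambda_j(XG_{b,\pi'}X)\le\lambda_j(G_{b,\pi'})$. For large $m$, Lemma 4.4(b) and (6) now give, for all $b$ and $\pi$,

$$\lambda_{n+1}(B_{b,\pi})\le\Big(\frac m{n+1}\Big)^{1/p}\frac{(v(b)+\alpha)(\mathsf h_b(\pi')+\alpha)}{\pi'\cdot q^+}<1.$$

The family $B_{b,\pi}$ is Lipschitz on $\Pi_N\mathbb B\times\Delta_\Theta$, a compact subset of $\mathbb R^d$. Lemma 4.3 supplies $L:H\to\mathbb R^{n+d}$.

**3. Encode and decode.** For $z\in\mathbb B$, set

$$b=\Pi_Nz,\qquad x=\frac{Xz}{\delta\sqrt{v(b)+\alpha}},\qquad\pi=\pi(B_b,x).$$

Here $\|x\|\le1$, because $\|Xz\|^2\le\|z\|^2-\|b\|^2\le\delta^2v(b)$. Define $y$, $E(z)$ and $\widehat z$ by (2). The encoder is continuous and uses at most $d+(n+d)\le m$ coordinates. Pad it with zeros.

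The first two blocks of the message determine $(b,\pi)$, and hence $V_{b,\pi}$. Since $1-\phi$ vanishes on $[0,1]$, the vector $y$ lies in this space, so $Ly$ determines it. Thus $\widehat z$ is a function of the message alone. Decode messages outside $E(\mathbb B)$ as $\widehat z=0$.

**4. Bound the errors.** Since $(I-X^2)\Pi_{2N}=I-X^2$, equation (2) gives

$$z-\widehat z=X\phi(B_{b,\pi})Xz.$$

The operator on the right lies between $0$ and $I$, so $\|\widehat z\|\le\|z\|$ and $\widehat z\in\mathbb B$. Also $\Pi_NX=0$, so $\Pi_N\widehat z=b$. With $e=\phi(B_{b,\pi})x$, equation (7) and Lemma 4.2 give

$$m^{1/p}\|T_{b,\tau}(z-\widehat z)\|^2=\delta^2q_\tau^+\langle B_{b,\tau}e,e\rangle\le\delta^2(1+\varepsilon)q_\tau^+.$$

The remainder in Lemma 4.4(a) is $O(m^{-(\mu+\gamma)/k})=o(m^{-\mu/k})$. Therefore

$$\limsup_{m\to\infty}\ \frac{m^{1/p}}{\delta^2}\sup_{z\in\mathbb B}\|F_\tau(z)-F_\tau(\widehat z)\|^2\le(1+\varepsilon)(q_\tau+\varepsilon)\qquad(\tau\in\Theta).\tag{8}$$

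**5. Remove the slack and return a CPPZ.** Choose increasing thresholds $m_j$ beyond which the code for $\varepsilon=1/j$ exists and meets all the bounds in (8) to within $1/j$. Use that code for $m_j\le m<m_{j+1}$, and the zero code for $m<m_1$. The resulting sequence satisfies (8) with right side $q_\tau$.

Finally, return the CPPZ that Lemma 4.5 assigns to $\widehat z$, using one sufficiently large cutoff $\ell\ge m^{(1+\mu/k)/\gamma}$ for each budget. It is legal, has the prescribed law, and depends only on the message. Its forecast differs from $\mathsf F(h_{\widehat z})$ by $O(m^{-1-\mu/k})$, which leaves the limiting risk bounds unchanged. This proves (ii), and with it Theorem 4.1. □

### C.3 PROOF OF COROLLARY 4.6

Let $P_H$ be the orthogonal projection onto $H$, and replace $T_\tau$ by $T_\tau P_H$ on $L^2(M)$. The risk regions do not change, because codes transfer in one direction by restriction and in the other by composition with $P_H$. Since $I-P_H$ is smoothing, the new Gram operators $G_\tau$ are classical with principal symbols $a_\tau$.

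Choose a metric whose volume is the given density, and put $D=(I+\Delta)^{1/2}$. The choice of cosphere does not affect $\mathcal W$, since $\mathcal W(a)^p=(2\pi)^{-k}\operatorname{vol}\{a>1\}$ for the homogeneous symbol on $T^*M$. The bound $\operatorname{rank}\Pi_N\le c_0N^k$ follows from (T3).

Lemma 4.4(a) now holds with zero remainder. The proofs of (b) and (c) apply to the order-zero operators $Q_\tau=D^\mu G_\tau D^\mu$, which do not depend on $b$. Apart from the final CPPZ step, Sections C.1 and C.2 use nothing else about the model. They give the constraints $\pi\cdot q\ge v(b)\mathcal W(a_\pi)$, of which the strongest is at $b=0$. □
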